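\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\av}{\operatorname{av}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{On generic uniqueness in three-dimensional static contact problems\\ with small Coulomb friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} We study the continuous Signorini problem with local Coulomb friction for a homogeneous isotropic body in $\R^3$. The potential contact zone lies in a smooth, possibly curved, patch of the boundary. Among the $C^1$ volume forces for which the frictionless contact stays away from the rim of this zone, we exhibit an explicit open and dense set with the following property: for all friction coefficients below a load-dependent bound, the problem has exactly one solution of finite energy. This solution is stable under arbitrary perturbations of the load, and successive approximations converge to it linearly from every starting point. The hypotheses concern only the frictionless solution. The proof rests on an ordinary differential equation which governs the gradient of the slip across length scales.

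\medskip
\noindent{\bf Keywords.} Signorini problem, Coulomb friction, uniqueness, Sobolev multiplier, successive approximations.

\medskip
\noindent{\bf AMS Subject classification.} 74M10, 74M15, 74G30, 35J87, 49J40.

\section{Introduction}

The equilibrium of an elastic body pressed against a rough rigid obstacle is described by a generalized equation
\begin{equation}\label{GE}
0\in Au-l+Q(u),
\end{equation}
where $A$ is the elasticity operator, $l$ is the load, and the non-monotone multifunction $Q$ expresses non-penetration and Coulomb's law with coefficient $\F$. Gfrerer, Mandlmayr, Outrata and Valdman \cite{GMOV} solve finite element versions of \eqref{GE} by a semismooth$^*$ Newton method. They point out a gap in the theory. Solutions of the continuous problem are not known to be unique, and uniqueness in the discrete problem is guaranteed only below a mesh-dependent bound on $\F$, cf.\ \cite{Ha}. In their experiments, however, $\F$ is fixed and the iteration counts grow only slightly under refinement. This suggests asking whether the continuous problem is well posed for a \emph{given} typical load and small $\F$.

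The problem was formulated in \cite{DL}. Existence for small $\F$ goes back to \cite{NJH}; see \cite{EJK} for the general theory and \cite{BI} for large coefficients in the plane. For large $\F$ uniqueness can fail \cite{Hi}. The closest earlier result is the criterion of Renard \cite{Re}, on which the error analysis in \cite{HR} is also based. Write the friction force of a solution as $-\F p\xi$, where $p$ is the pressure and $|\xi|\le1$. If $\F\xi$ has small norm as a multiplier in $H^{1/2}$, then there is no other solution. This is an assumption on the unknown solution. Where the body slides, $\xi$ is the direction of the slip, so the difficulty lies near the zeros of the slip. Such zeros cannot in general be removed by perturbing the load, and friction may open them into sticking zones, as in Spence's solution of the Hertz problem \cite{Sp}. We know of no earlier verification of the criterion for a general class of three-dimensional problems in which this is allowed.

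Our main result, Theorem \ref{Main}, verifies the criterion, and thereby proves uniqueness for small $\F$, for an open and dense set of loads. The body is homogeneous and isotropic, the contact surface is a smooth patch, and the loads considered are those for which the frictionless contact does not reach the rim of the potential contact zone. The bound on $\F$ depends on the load.

The friction force is not a small perturbation near a zero of the slip. The mean slip gradient $B$ on a disc of radius $r$ changes by an amount of order $\F$ whenever $r$ is halved, and so it may change completely by the time $r$ is exponentially small in $1/\F$. We show that this change follows an explicit differential equation for $2\times2$ matrices, whose flow decreases the norm and keeps $B$ invertible as long as $B\ne0$. Invertibility controls $\xi$ until $B$ has become small compared with the pressure. From then on, the decrease of the norm keeps the slip gradient small at all points and all finer scales. This is enough to bound the multiplier norm, without any information on the shape of the sticking zone. The idea of following a polynomial approximation from scale to scale is known from scalar free boundary problems \cite{ASW,ALS}. The reduction of frictionless contact to a scalar obstacle problem was used in \cite{Sch}.

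Section 2 collects analytic tools. In Section 3 we state the theorem, reduce the problem to the boundary and regularize it. Section 4 shows that contact persists near the zeros of the slip at which the pressure is positive. The differential equation is studied in Section 5, and the multiplier estimate is proved in Section 6. Section 7 completes the proof.

We write $\B_r(x)$ for an open disc in $\R^2$ and $\B_r:=\B_r(0)$. Matrices carry the Frobenius norm, $\norm{\cdot}_q$ is the norm of $L^q$, and $a^+:=\max\{a,0\}$. The letters $C,c$ denote positive constants which may change from line to line.

\section{Preliminaries}

\subsection{The half-Laplacian and singular integrals}

On $\R^2$ let $\Lambda:=(-\Delta)^{1/2}$ and $R:=\nabla\Lambda^{-1}$. Their symbols are $|k|$ and $ik/|k|$, so that $R\cdot R=-I$. The norm of the homogeneous space $\dot H^{1/2}$ is given by
\[
[\varphi]^2:=\skalp{\Lambda\varphi,\varphi}=c\iint\frac{|\varphi(x)-\varphi(y)|^2}{|x-y|^3}\,dx\,dy .
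\]
We use the inequalities of Sobolev, $\norm{\varphi}_4\le C[\varphi]$, and Hardy, $\int\varphi^2/|x|\le C[\varphi]^2$, together with
\begin{gather}
\skalp{\Lambda\varphi,(\varphi-\delta)^+}\ge[(\varphi-\delta)^+]^2\qquad(\delta\ge0),\label{MP}\\
\Lambda z\le0\ \text{ a.e.\ on }\{z=0\}\qquad(0\le z\in W^{1,8}(\R^2)).\label{Sign}
\end{gather}
The last fact holds because $\Lambda z=\lim_{\tau\downarrow0}(z-e^{-\tau\Lambda}z)/\tau$ in $L^8$ and the Poisson kernel is positive.

\begin{proposition}\label{Obst}
Let $h\in W^{1,q}(\R^2)$, $2<q<\infty$, have compact support. Let $U\in\dot H^{1/2}$ satisfy $U\ge h$, $p:=\Lambda U\ge0$ and $\skalp{p,U-h}=0$.
\begin{enumerate}
\item[(i)] One has $p\le(\Lambda h)^+$.
\item[(ii)] If $h\in C^{1,\sigma}$ for some $\sigma>0$, then $U\in C^{1,\sigma'}$ for some $\sigma'>0$, and so $p$ is H\"older continuous.
\end{enumerate}
\end{proposition}
\begin{proof}
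Statement (ii) is due to Silvestre \cite{Si}. Statement (i) is the Lewy--Stampacchia inequality, cf.\ \cite{SV}, whose proof we recall. Let $p'$ minimize $\frac12\skalp{p',\Lambda^{-1}p'}-\skalp{p',h}$ among the functions supported in $\supp h$ with $0\le p'\le(\Lambda h)^+$, and put $z:=\Lambda^{-1}p'-h$. Where $z<0$ we have $p'=(\Lambda h)^+$ and hence $\Lambda z\ge0$. Thus $z\ge0$ by \eqref{MP}. Where $z>0$ we have $p'=0$. By uniqueness for the obstacle problem, $p'=p$.
\end{proof}

By a \emph{singular integral} we mean a Fourier multiplier whose symbol is homogeneous of degree $0$ and smooth off the origin. Fix a radial $m\in C_c^\infty(\B_{1/2})$ with $m\ge0$ and $\int m=1$. Put $m_r:=r^{-2}m(\cdot/r)$ and
\[
\norm{g}_{x,r}:=\Big(\int_{\R^2}|g(x+ry)|^8(1+|y|)^{-6}dy\Big)^{1/8}.
\]
By H\"older's inequality,
\begin{equation}\label{Tail}
\int|g(x+ry)|(1+|y|)^{-3}dy\le C\norm g_{x,r}.
\end{equation}

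\begin{lemma}\label{CZ}
For a singular integral $T$, a function $g\in L^8(\R^2)$ and any constant $a$,
\[
\norm{Tg-(Tg)*m_r(x)}_{x,r}\le C\norm{g-a}_{x,r}.
\]
\end{lemma}
\begin{proof}
Let $x=0$, $r=1$, and let $a_i$ be the $L^8$-mean of $|g-a|$ over $\B_{2^i}$, $i\ge0$. Then $\norm{g-a}_{0,1}$ is equivalent to the $\ell^8$-norm of $(2^{-i/2}a_i)$. By the standard Calder\'on--Zygmund estimate, the $L^8$-mean oscillation of $Tg$ on $\B_{2^j}$ is at most $C\sum_{i\ge j}2^{j-i}a_i$. Summing over scales, we see that the $L^8$-mean $a'_j$ of $|Tg-(Tg)*m(0)|$ over $\B_{2^j}$ is at most $C\sum_i\min\{1,2^{j-i}\}a_i$. Thus $2^{-j/2}a_j'\le C\sum_i2^{-|i-j|/2}2^{-i/2}a_i$, and Young's inequality applies.
\end{proof}

\subsection{Multipliers}

\begin{definition}
For a bounded open set $D\subset\R^2$ and $g\in L^\infty(D)$ we put
\[
\norm g_{M(D)}:=\sup\{[\varphi g]\mid\varphi\in C_c^\infty(D),\ [\varphi]\le1\}.
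\]
\end{definition}
This quantity is invariant under translations and dilations. It is controlled by the $W^{1,4}$-norm of $g$ on a neighborhood of $\overline D$, as follows by interpolation between $L^2$ and $H^1$.

\begin{lemma}\label{Mult}
\begin{enumerate}
\item[(i)] With all norms taken on $D$,
\[
\norm{gh}_M\le\norm g_\infty\norm h_M+\norm h_\infty\norm g_M+\norm g_\infty\norm h_\infty.
\]
\item[(ii)] If $g\in W^{1,4}$ near $\overline D$ and $\varphi,\psi\in W^{1,4}$ have compact support in $D$, then
\[
\Big|\int(\partial_ig)\varphi\psi\Big|\le2\norm g_{M(D)}[\varphi][\psi].
\]
\item[(iii)] Let $A_r:=\{r/8<|x|<r\}$. For $0<\rho\le r$,
\[
\norm g_{M(\B_{r/4})}\le C\norm g_{M(\B_\rho)}+C\sup_{\rho\le r'\le r}\norm g_{M(A_{r'})}.
\]
\item[(iv)] Let $S$ have an even, real, symmetric matrix symbol which is homogeneous of degree $1$ and smooth off the origin. If $g\in L^8(\R^2)\cap W^{1,4}(\B_2)$ and $\varphi\in C_c^\infty(\B_1)$, then
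\[
|\skalp{S(\varphi g),\varphi g}-\skalp{Sg,\varphi^2g}|\le C\big(\norm g_{L^\infty(\B_2)}+\norm g_{0,1}\big)^2[\varphi]^2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Extend $g,h$ by zero and write $\delta\psi:=\psi(x)-\psi(y)$. Then
\[
\delta(\varphi gh)=g(x)\,\delta(\varphi h)+h(y)\,\delta(\varphi g)-g(x)h(y)\,\delta\varphi .
\]

(ii) The integral equals $\skalp{\partial_i(g\varphi),\psi}-\skalp{\partial_i\varphi,g\psi}$, and $|\skalp{\partial_i\varphi,\psi}|\le[\varphi][\psi]$ for all $\varphi,\psi$.

(iii) Take a smooth dyadic partition of unity $(\chi_j)$ on $\B_{r/4}$ with $\supp\chi_0\subset\B_\rho$ and $\supp\chi_j\subset A_{2^j\rho}$, $2^j\rho\le r$. The supports have bounded overlap, so $[\varphi g]^2\le C\sum_j[\chi_j\varphi g]^2$. Moreover $\sum_j|\delta\chi_j|^2\le C\min\{1,|x-y|^2/|x|^2\}$. Hence
\[
\sum_j[\chi_j\varphi]^2\le C[\varphi]^2+C\int\varphi^2/|x|\le C[\varphi]^2.
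\]

(iv) We have $Sg(x)={\rm p.v.}\int k_S(x-y)(g(x)-g(y))\,dy$ with an even symmetric kernel satisfying $|k_S(y)|\le C|y|^{-3}$. The difference in question equals
\[
\tfrac12\iint(\varphi(x)-\varphi(y))^2\,g(x)\cdot k_S(x-y)g(y)\,dx\,dy.
\]
On $\B_2\times\B_2$ use the supremum of $g$. On the remaining part use \eqref{Tail} and $\norm\varphi_2\le C[\varphi]$.
\end{proof}

\section{The contact problem with Coulomb friction}

\subsection{Formulation and main result}

Let $\Omega\subset\R^3$ be a bounded Lipschitz domain filled with a homogeneous isotropic material with shear modulus $\mu>0$ and Poisson ratio $\nu\in(-1,\frac12)$. The body is clamped on a part $\Gamma_u\subset\partial\Omega$ of positive area. The elastic energy form $a$ is then coercive on $V:=\{v\in H^1(\Omega)^3\mid v=0\text{ on }\Gamma_u\}$.

Let $\Gamma\subset\partial\Omega\setminus\overline{\Gamma_u}$ be a relatively open $C^\infty$ surface which is diffeomorphic to a plane domain. The potential contact zone $\Gamma_c\subset\Gamma$ is compact with smooth boundary, and $d\in C^2(\Gamma)$ is the initial gap. On $\Gamma$ we denote by $v_n$ the component of $v$ along the \emph{inner} normal and by $v_t$ its tangential part. The load is
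\[
l_f(v):=\int_\Omega f\cdot v+\int_{\partial\Omega\setminus\Gamma}f_S\cdot v,\qquad f\in C^1(\overline\Omega)^3,
\]
where the surface traction $f_S\in L^2$ is fixed. Let $\mathcal P$ be the cone of nonnegative elements of $H^{-1/2}(\partial\Omega)$ supported in $\Gamma_c$.

\begin{definition}\label{Sol}
Let $l\in V^*$ and $\tilde p\in\mathcal P$. A pair $(u,p)\in V\times\mathcal P$ solves the \emph{Tresca problem} with slip bound $\F\tilde p$ if
\begin{gather}
a(u,v-u)+\F\skalp{\tilde p,|v_t|-|u_t|}\ge l(v-u)+\skalp{p,v_n-u_n}\quad\forall v\in V,\label{VI}\\
u_n+d\ge0\ \text{ on }\Gamma_c,\qquad\skalp{p,u_n+d}=0.\label{Comp}
\end{gather}
It solves the \emph{Coulomb problem} if these relations hold with $\tilde p=p$.
\end{definition}

The Tresca problem is a strongly convex minimization problem and has exactly one solution. In the \emph{method of successive approximations}, $(u^{(k+1)},p^{(k+1)})$ is its solution for $\tilde p=p^{(k)}$.

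Let $(u^0,p^0)$ be the solution for $\F=0$ and the load $l_{f^0}$. We call $f^0$ \emph{admissible} if $u_n^0+d$ is bounded below by a positive constant near $\partial\Gamma_c$. By Lemma \ref{Sig} below, $p^0$ and $u^0_n$ are then continuous and $u_t^0$ is $C^1$ near $\Gamma_c$.

\begin{definition}\label{ND}
An admissible $f^0$ is \emph{nondegenerate} if at every $x\in\Gamma_c$ with $u^0_t(x)=0$
\begin{enumerate}
\item[(N1)] the surface gradient of $u_t^0$, an endomorphism of the tangent plane, is invertible;
\item[(N2)] either $u_n^0(x)+d(x)>0$ or $p^0(x)>0$;
\item[(N3)] in the latter case, $p^0(x)\ne\alpha\dv_\Gamma u_t^0(x)$, where $\alpha:=2\mu(1-2\nu)/(3-4\nu)$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{Main}
The nondegenerate forces form an open and dense subset of the set of admissible forces, which is itself open in $C^1(\overline\Omega)^3$.

Let $f^0$ be nondegenerate and $\kappa\in(0,1)$. Then there are $\F_0,C,c>0$ and a $C^1$-neighborhood $\mathcal U$ of $f^0$ such that the following holds for all $\F\in(0,\F_0]$ and $f\in\mathcal U$.
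\begin{enumerate}
\item[(i)] The Coulomb problem with load $l_f$ has exactly one solution $(u,p)$.
\item[(ii)] Every solution $(u',p')$ of the Coulomb problem with any load $l'\in V^*$ satisfies
\[
\norm{u'-u}_V+\norm{p'-p}_{H^{-1/2}}\le C\norm{l'-l_f}_{V^*}.
\]
\item[(iii)] For every $p^{(0)}\in\mathcal P$ the successive approximations with load $l_f$ satisfy
\[
\norm{u^{(k+1)}-u}_V+\norm{p^{(k+1)}-p}_{H^{-1/2}}\le\kappa\norm{p^{(k)}-p}_{H^{-1/2}}.
\]
\item[(iv)] The set $\{x\in\Gamma_c\mid u_t(x)=0\}$ is covered by discs of radius $e^{-c/\F}$, one for each zero of $u^0_t$ in $\Gamma_c$.
\end{enumerate}
\end{theorem}

The proof occupies the rest of the paper. We choose units in which $\mu=1$ and put
\[
\beta:=\frac{1-2\nu}{2(1-\nu)},\quad\gamma:=\frac1{4(1-\nu)},\qquad\text{so that}\qquad
\gamma=\nu+(1-\nu)\beta^2,\quad1-2\gamma=\beta>0,\quad\alpha=\frac\beta{1-\gamma}.
\]

\subsection{Reduction to the plane}

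By Koebe's uniformization theorem, $\Gamma$ has a global chart in which its metric is $\varrho^2|dx|^2$. We identify $\Gamma$ with its image and express vectors in the associated orthonormal frame. We multiply displacements and the gap by $\varrho^{1/2}$, and tractions by $\varrho^{3/2}$. This turns the duality on $\Gamma$ into that of $\R^2$. It changes neither the contact and friction laws nor the conditions (N1)--(N3).

Suppose that, besides the load $l_f$, a tangential traction $t$ and a pressure $p$ act on $\Gamma_c$. Put $s:=u_t$ and $z:=(u_n+d)/(1-\nu)$. On a smooth part of the boundary, the map from tractions to displacements is a classical pseudodifferential operator of order $-1$ whose principal symbol is that of the tangent half-space, cf.\ \cite{NU}. This symbol is given by the formulas of Boussinesq and Cerruti \cite[Chapter 3]{Jo}, and our weights remove $\varrho$ from it. Hence, on a fixed neighborhood $O$ of $\Gamma_c$,
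\begin{align}
z&=\Lambda^{-1}(p-\beta R\cdot t)-w_1,\label{Eqz}\\
s&=\Lambda^{-1}\big(t+\nu R(R\cdot t)+(1-\nu)\beta Rp\big)+w_2.\label{Eqs}
\end{align}
Here $w=(w_1,w_2)=N(t,p)+w^f$ is supported in a fixed compact set. The operator $N$ has order $-2$, so it maps $H^{-1/2}$ to $H^{3/2}$ and $L^q$ to $W^{2,q}$, $1<q<\infty$. By Schauder estimates, $w^f\in W^{2,8}$ is a continuous affine function of $f\in C^1$. We use \eqref{Eqz} and \eqref{Eqs} to define $z$ and $s$ on all of $\R^2$.

\begin{lemma}\label{Sig}
Let $f^0$ be admissible. For $t\in L^8(\Gamma_c)^2$, let $(u,p)$ solve the frictionless problem with load $l_f(v)+\int t\cdot v_t$. If $\norm t_8+\norm{f-f^0}_{C^1}$ is small enough, then $z\ge c$ near $\partial\Gamma_c$ and
\[
\norm p_8+\norm w_{W^{2,8}}+\norm{\nabla s}_8+\norm{\nabla z}_8+\norm s_\infty+\norm z_\infty\le C_1.
\]
If in addition $t=0$, then $p$ is continuous and $s\in C^1$.
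\end{lemma}
\begin{proof}
By coercivity, $(u,p)\in V\times H^{-1/2}$ is a Lipschitz function of the load. Write $z=U-h$ with $U:=\Lambda^{-1}p$ and $h:=\beta\Lambda^{-1}R\cdot t+w_1$. Since $H^{3/2}\subset W^{1,4}$, the function $h$ is bounded in $W^{1,4}_{\rm loc}$ and $\delta:=\norm{h-h^0}_\infty$ is small.

The function $\varphi:=(U^0-U-\delta)^+$ satisfies $\varphi\le z^0$ on $\Gamma_c$. Therefore $\skalp{p^0-p,\varphi}\le0$, and $\varphi=0$ by \eqref{MP}. Thus $z\ge z^0-2\delta$, and $p$ is supported in a fixed compact subset of the interior of $\Gamma_c$.

Let $0\le\chi\le1$ be a cutoff function supported in that interior and equal to $1$ near this subset. As $U\ge0$, Proposition \ref{Obst} applies with the obstacle $\chi h$. It bounds $p$ in $L^4$, hence $w$ in $W^{2,4}\subset W^{1,8}$, hence $p$ in $L^8$. The other bounds follow from \eqref{Eqz} and \eqref{Eqs}. If $t=0$, then $\chi h\in W^{2,8}\subset C^{1,3/4}$. So $p$ is H\"older continuous, and then so is $\nabla s$.
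\end{proof}

\subsection{The regularized problem}

From now on $f^0$ is nondegenerate. The phrase \emph{for small parameters} means that $\F+\norm{f-f^0}_{C^1}$ is sufficiently small. For $\varepsilon\in(0,1]$ put $|s|_\varepsilon:=(|s|^2+\varepsilon^2)^{1/2}$. We look for a solution as in Lemma \ref{Sig} with
\begin{equation}\label{Reg}
t=-\F p\,\xi,\qquad\xi:=s/|s|_\varepsilon .
\end{equation}
For small parameters, $t\mapsto-\F p\xi$ maps the ball $\{\norm t_8\le C_1\F\}$ into itself. This map is weakly continuous. Indeed, weak convergence of $t$ implies strong convergence in $H^{-1/2}$, hence weak convergence of $p$ in $L^8$ and locally uniform convergence of $s$. The Schauder--Tychonoff theorem yields a solution of \eqref{Reg}, and we fix one.

By the same compactness, as the parameters tend to zero,
\begin{equation}\label{Conv}
(s,z)\to(s^0,z^0)\ \text{ locally uniformly},\qquad(\nabla s,p)\rightharpoonup(\nabla s^0,p^0)\ \text{ in }L^8 .
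\end{equation}
This convergence, like all constants and all smallness requirements on the parameters below, is uniform in $\varepsilon$.

\section{On the persistence of contact}

Fix a zero $x_0$ of $s^0$ with $p^0(x_0)>0$. Choose $\bar r>0$ such that $p^0\ge c$, and hence $z^0=0$, on $\B_{2\bar r}(x_0)\subset\Gamma_c$. Put $D:=\B_{\bar r}(x_0)$. Since $R\cdot t$ need not be uniformly small, the next statement does not follow directly from \eqref{Conv}.

\begin{proposition}\label{Contact}
For small parameters, including $\F=0$, one has $z=0$ on $D$.
\end{proposition}
\begin{proof}
By \eqref{Eqz}, $\Lambda z=p-\beta R\cdot t-g$, where $g:=\Lambda w_1$ is bounded in $W^{1,8}\subset C^{0,3/4}$. We choose a small $\delta>0$, then a small $r_0\le\bar r$, and then the parameters. Fix $x\in D$ and put $r_k:=2^{-k}r_0$, $P_k:=p*m_{r_k}(x)$. We prove by induction that
\begin{enumerate}
\item[(a)] $z\le\delta r_kP_k$ on $\B_{r_k}(x)$ for $k\ge0$;
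\item[(b)] $2^{-1/4}\le P_k/P_{k-1}\le2^{1/4}$ for $k\ge1$;
\item[(c)] the $L^8$-mean of $p$ over $\B_{r_k}(x)$ is at most $2P_k$ for $k\ge1$.
\end{enumerate}
Then $r_kP_k\to0$ and $z(x)=0$ follows.

By \eqref{Conv} we may assume that $P_0\ge c$, that (a) holds for $k=0$, and that
\[
\int_{|x'-x|>r_0}|z(x')|\,|x'-x|^{-4}dx'\le C,
\]
with $c,C$ independent of $r_0$ and $x$.

Assume (a)--(c) up to $k$. Move $x$ to the origin, divide lengths by $r_k$, divide $p,t,g$ by $P_k$, and divide $z$ by $r_kP_k$. Then $0\le z\le\delta$ on $\B_1$ and $|z(y)|\le C\delta(1+|y|)^{5/4}$ for $|y|\le2^k$. The region $|y|>2^k$ contributes at most $Cr_0$ to $\int|z||y|^{-4}$, and the oscillation of $g$ on $\B_1$ is at most $Cr_0^{3/4}$. We take $r_0$ so small that both numbers are below $\delta$. Further, (b), (c) and Lemma \ref{Sig} give $\norm p_{0,1}\le C(r_0)$, so that $\norm t_{0,1}\le C(r_0)\F$.

Let $0\le\chi\le1$ be a cutoff function in $\B_1$ which equals $1$ on $\B_{3/4}$, and put
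\[
\psi:=p-\Lambda(\chi z)=\beta R\cdot t+g+\Lambda((1-\chi)z).
\]
The gradient of the last term on $\B_{2/3}$ is at most $C\int|z|(1+|y|)^{-4}\le C\delta$. Together with Lemma \ref{CZ}, this shows that on $\B_{2/3}$
\[
\psi=\psi_0+e_1+e_2,\qquad\psi_0\in\R,\quad\norm{e_1}_8\le C(r_0)\F,\quad|e_2|\le C\delta .
\]
We require $C(r_0)\F\le\delta^2$. Testing $p=\psi+\Lambda(\chi z)$ with $m$ gives $\psi_0=1+O(\delta)$. Testing with $m_{1/2}$ then gives $P_{k+1}/P_k=1+O(\delta)$, which proves (b). By \eqref{Sign} and complementarity, $p\le\psi^+$ on $\B_{2/3}$, which proves (c).

To prove (a), take a smooth $0\le\omega\le1$ which vanishes on $\B_{1/2}$ and equals $1$ outside $\B_{2/3}$. Extend $e_1$ by zero and put $Y:=\Lambda^{-1}|e_1|$, so that $0\le Y\le C\delta^2$. The function $v:=\chi z-\delta\omega-Y$ can be positive only in $\B_{2/3}\cap\{z>0\}$. There $p=0$, and therefore
\[
\Lambda v=-\psi-\delta\Lambda\omega-|e_1|\le-1+C\delta<0 .
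\]
Applying \eqref{MP} to $v+\delta\in\dot H^{1/2}$, we obtain $v\le0$. Thus $z\le C\delta^2$ on $\B_{1/2}$, which gives (a) for $k+1$ when $\delta$ is small.
\end{proof}

Call a function a \emph{remainder} if it is bounded in $L^8(\R^2)$ and in $W^{1,8}_{\rm loc}(D)$, uniformly in $\varepsilon$ and the parameters. Singular integrals preserve this class, as one sees by splitting the function with a cutoff. By Proposition \ref{Contact}, $\nabla z$ and $\Lambda z=-R\cdot\nabla z$ are remainders. Hence \eqref{Eqz} and \eqref{Eqs} become
\begin{equation}\label{Loc}
p=\beta R\cdot t+g_1,\qquad\Lambda s=t+\gamma R(R\cdot t)+g_2,\qquad\nabla s=Tt+g_3,
\end{equation}
with remainders $g_i$. Here $T$ is the singular integral with symbol
\[
v\mapsto i\,(G(\omega)v)\otimes\omega,\qquad G(\omega):=I-\gamma\,\omega\otimes\omega,\qquad\omega:=k/|k|.
\]
The trace of $Tt$ is $(1-\gamma)R\cdot t$. Consequently,
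\begin{equation}\label{Defq}
q:=p-\alpha\dv s
\end{equation}
is a remainder. By \eqref{Conv} it converges to $p^0-\alpha\dv s^0$ locally uniformly in $D$. We denote the value of this limit at $x_0$ by $q_0$ and put $B_0:=\nabla s^0(x_0)$. By (N1) and (N3), $\det B_0\ne0$ and $q_0\neq0$.

\section{On the slip gradient across scales}

\subsection{The equation for the mean gradient}

For $x\in\B_{\bar r/2}(x_0)$ and $0<r\le\bar r/4$ put
\[
B=B(x,r):=\nabla s*m_r(x),\qquad P=P(x,r):=p*m_r(x)\ge0,
\]
\[
E=E(x,r):=\norm{\nabla s-B}_{x,r}+\norm{p-P}_{x,r}.
\]

\begin{lemma}
For small parameters,
\begin{gather}
E\le C\F P\norm{\xi-\xi(x)}_{x,r}+Cr^{1/2}\le C(\F P+r^{1/2}),\label{Osc}\\
|r\partial_rB|\le CE,\qquad|B(x',r)-B|\le CE\quad\text{if }|x'-x|\le2r,\label{Var}\\
|s(x+ry)-s(x)-rBy|\le CrE\,(1+|y|)^{3/2}\quad\text{for all }y\in\R^2.\label{Mor}
\end{gather}
\end{lemma}
\begin{proof}
A remainder $g$ is bounded in $C^{0,3/4}$ near $x$ and in $L^8$ globally, so $\norm{g-g*m_r(x)}_{x,r}\le Cr^{1/2}$. By \eqref{Loc}, Lemma \ref{CZ} and \eqref{Reg},
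\[
E\le C\norm{t+\F P\xi(x)}_{x,r}+Cr^{1/2}\le C\F E+C\F P\norm{\xi-\xi(x)}_{x,r}+Cr^{1/2}.
\]
Since $E$ is finite, \eqref{Osc} follows. The estimates \eqref{Var} hold because the kernels involved have mean zero. Finally, the $L^8$-mean of $|\nabla s-B|$ over $\B_{\lambda r}(x)$ is at most $C\lambda^{1/2}E$ for $\lambda\ge1$, and Morrey's inequality gives \eqref{Mor}.
\end{proof}

Let $\dot m:=\partial_rm_r|_{r=1}$ and let $K$ be the convolution kernel of $t\mapsto(Tt)*\dot m$. As $\dot m$ has mean zero, $|K(y)|\le C(1+|y|)^{-3}$. For a matrix $B\ne0$ define
\[
\Phi(B):=\int_{\R^2}K(y)\frac{By}{|By|}\,dy.
\]
The map $\Phi$ is continuous, and it is smooth on the set of invertible matrices.

\begin{lemma}\label{Drift}
For all $b,M,\delta>0$ there is $\theta>0$ with the following property. If $\F,r\le\theta$, $b\le|B|\le M$, $P\le M$ and $|s(x)|_\varepsilon\le\theta r$, then
\[
|r\partial_rB-\F P\,\Phi(B)|\le\delta\F P+Cr^{1/2}.
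\]
\end{lemma}
\begin{proof}
By \eqref{Loc}, $r\partial_rB=\int K(y)t(x-ry)\,dy+O(r^{1/2})$. By \eqref{Tail} and \eqref{Osc}, replacing $t$ with $-\F P\xi$ causes an error of at most $C\F E\le C\theta\F P+Cr^{1/2}$. It remains to show that
\[
\int K(y)\xi(x-ry)\,dy+\Phi(B)\to0\quad\text{uniformly as }\theta\to0.
\]
Along any sequence with $\theta\to0$ we may assume that $B\to\bar B\ne0$. We have $E\to0$, $\varepsilon/r\to0$ and $s(x)/r\to0$. By \eqref{Mor}, $\xi(x-ry)\to-\bar By/|\bar By|$ whenever $\bar By\ne0$, and so almost everywhere. Dominated convergence proves the claim.
\end{proof}

Thus, as $r$ decreases, $B$ approximately follows the equation $B'=-\Phi(B)$.

\begin{proposition}\label{Flow}
\begin{enumerate}
\item[(i)] $\skalp{B,\Phi(B)}\ge\frac\beta2|B|$ for all $B\ne0$.
\item[(ii)] Let $0<b<|B_0|$. The solution $B^*$ of $B'=-\Phi(B)$ with $B^*(0)=B_0$ reaches the norm $b/2$ at a finite time $\tau_1$ and is invertible on $[0,\tau_1]$.
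\end{enumerate}
\end{proposition}
\begin{proof}
Let $B$ be invertible. The Fourier transform of $y/|y|$ is ${\rm p.v.}(-2\pi ik/|k|^3)$. That of $\dot m$ is $|k|\,\hat m'(|k|)=O(|k|^2)$, and $\int_0^\infty\hat m'=-1$. Let $e:=(\cos\vartheta,\sin\vartheta)$ and $\omega:=Je$, where $J$ is the rotation by $\pi/2$, and let $\av$ denote the mean over $\vartheta$. Parseval's formula in polar coordinates gives
\begin{equation}\label{Phi}
\Phi(B)=\av\,(G(\omega)n)\otimes\omega,\qquad n:=\frac{B^{-T}\omega}{|\det B|\,|B^{-T}\omega|^3}.
\end{equation}
Since $B^{-T}\omega=JBe/\det B$, we have
\[
n=\det B\,\frac{JBe}{|Be|^3}=\frac d{d\vartheta}\frac{Be}{|Be|}.
\]

(i) Write $G(\omega)=(1-\frac\gamma2)I-\frac\gamma2\Sigma$ with $\Sigma:=2\omega\otimes\omega-I$. Integration by parts yields
\[
\skalp{B,\Phi(B)}=\av\,n\cdot G(\omega)B\omega=\Big(1-\frac\gamma2\Big)\av|Be|+\frac\gamma2\av\frac{Be}{|Be|}\cdot\frac d{d\vartheta}(\Sigma B\omega).
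\]
In complex notation, $Bv=a_1v+a_2\bar v$ and $\Sigma v=\omega^2\bar v$. Hence $\Sigma B\omega=\bar a_1\omega+\bar a_2\omega^3$. Put $j(\lambda_1,\lambda_2):=\av|\lambda_1+\lambda_2e^{i\vartheta}|$. This function is even and convex in $\lambda_1$, so it is nondecreasing in $\lambda_1\ge0$. Therefore
\[
\av\Big|\frac d{d\vartheta}(\Sigma B\omega)\Big|=j(|a_1|,3|a_2|)\le3j(|a_1|,|a_2|)=3\av|Be|.
\]
It follows that $\skalp{B,\Phi(B)}\ge(1-2\gamma)\av|Be|$. Now $1-2\gamma=\beta$ and $\av|Be|\ge\av|Be|^2/|B|=|B|/2$. Singular matrices are covered by continuity.

(ii) By (i), $|B^*|$ decreases at a rate of at least $\beta/2$. Let $\sigma_1\ge\sigma_2$ be the singular values of $B^*$. As long as $B^*$ is invertible, \eqref{Phi} shows that $\ell:=\log|\det B^*|$ satisfies
\[
|\ell'|=|\skalp{(B^*)^{-T},\Phi(B^*)}|\le\av\frac1{|B^*e|}\le\frac C{\sigma_1}\Big(1+\log\frac{\sigma_1}{\sigma_2}\Big).
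\]
While $b/2\le|B^*|\le|B_0|$, the right-hand side is at most $C(b)(1+|\ell|)$. By Gronwall's lemma, $\ell$ stays finite.
\end{proof}

\subsection{The slip near a zero}

Let $\eta>0$ be so small that $b:=\eta|q_0|\le\min\{|B_0|/4,|q_0|\}$. From now on $C$ is independent of $\eta$, while $C_\eta$ and $c_\eta$ may depend on it.

\begin{proposition}\label{Struct}
There is $\theta>0$, depending on $\eta$, such that for every sufficiently small $r_1>0$, for small parameters (depending on $\eta$ and $r_1$) and for $\varepsilon<\theta r_1$ the following holds. The function $s$ has a zero $x_*$, which tends to $x_0$ with the parameters, and there is $\rho\in(0,r_1)$ such that:
\begin{enumerate}
\item[(i)] for $\rho\le r\le r_1$ one has $\norm{\nabla s}_{x_*,r}\le C$, and $|s(x)|\ge c_\eta r$ if $r/16\le|x-x_*|\le2r$;
\item[(ii)] either $\rho=\varepsilon/\theta$, or $\rho\le e^{-c/\F}$ and
\begin{equation}\label{Core}
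|\nabla s|+|p-q_0|+|t|\le Cb\ \text{ a.e.\ on }\B_{2\rho}(x_*),\qquad\norm{\nabla s}_{x_*,\rho}+\norm t_{x_*,\rho}\le Cb.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
The zero $x_*$ exists by \eqref{Conv} and the Brouwer degree. We may assume that $|q-q_0|\le b$ on $\B_{3r_1}(x_*)$. By \eqref{Defq} there is $M\ge2|B_0|$, independent of $\eta$, such that $P(x,r)\le M$ whenever $|x-x_*|\le2r_1$, $r\le r_1$ and $|B(x,r)|\le2|B_0|$.

\emph{Step 1: the scales above $\rho$.} By Proposition \ref{Flow}(ii) there is $\sigma\in(0,b/2)$ such that the closed $\sigma$-neighborhood $\mathcal K$ of $B^*([0,\tau_1])$ consists of invertible matrices. Let $L$ be a Lipschitz constant of $\Phi$ on $\mathcal K$. Choose $\delta<\beta/2$ with $\delta\tau_1e^{L\tau_1}<\sigma/2$, and take $\theta$ from Lemma \ref{Drift}.

Write $B(r):=B(x_*,r)$. By \eqref{Conv}, we can make $|B(r_1)-B_0|$ as small as we wish by choosing first $r_1$ and then the parameters. Let $\rho$ be the largest $r\le r_1$ at which $|B(r)|=b$ or $r=\varepsilon/\theta$. Put
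\[
\tau(r):=\int_r^{r_1}\F P(x_*,r')\,\frac{dr'}{r'}.
\]
Since $|s(x_*)|_\varepsilon=\varepsilon$, Lemma \ref{Drift} applies as long as $r\ge\rho$ and $B(r)\in\mathcal K$. If also $\tau(r)\le\tau_1$, Gronwall's lemma gives
\[
|B(r)-B^*(\tau(r))|\le\big(|B(r_1)-B_0|+\delta\tau_1+Cr_1^{1/2}\big)e^{L\tau_1}<\sigma .
\]
Hence $B(r)$ cannot leave $\mathcal K$. Nor can $\tau(r)$ reach $\tau_1$, because then $|B(r)|<b$. So $B(r)\in\mathcal K$ on $[\rho,r_1]$. On this interval $E\le C(\F M+r_1^{1/2})$ is as small as we wish, and (i) follows from \eqref{Mor}.

\emph{Step 2: the scales below $\rho$.} Suppose that $|B(\rho)|=b$. By \eqref{Osc} and \eqref{Var},
\[
|B_0|/2\le|B(r_1)-B(\rho)|\le C\F\log(r_1/\rho)+Cr_1^{1/2},
\]
so $\rho\le e^{-c/\F}$. Fix $x\in\B_{2\rho}(x_*)$. By \eqref{Var} we have $|B(x,\rho)|\le2b$. We claim that $|B(x,r)|<4b$ for all $r\le\rho$. Let $r$ decrease from $\rho$ as long as $|B(x,r)|\le4b$, and put $s_x:=|s(x)|_\varepsilon>0$.

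In the range $r\ge s_x/\theta$, Lemma \ref{Drift} and Proposition \ref{Flow}(i) give
\[
r\partial_r|B|\ge\F P(\beta/2-\delta)-Cr^{1/2}\ge-Cr^{1/2}\quad\text{whenever }|B|\ge b.
\]
So $|B|\le2b+Cr_1^{1/2}$ in this range.

In the range $r\le s_x/\theta$, \eqref{Mor} gives
\[
|\xi(x+ry)-\xi(x)|\le2\min\Big\{1,\frac{|s(x+ry)-s(x)|}{s_x}\Big\}\le C\Big(\frac r{s_x}\Big)^{1/4}(1+|y|)^{3/8}.
\]
The first inequality in \eqref{Osc} now yields $E\le C\F(r/s_x)^{1/4}+Cr^{1/2}$. By \eqref{Var}, the total variation of $B$ over this range is at most $C\F\theta^{-1/4}+Cr_1^{1/2}$.

For small $r_1$ and $\F$ we obtain $|B|\le3b$ in both ranges, which proves the claim. Letting $r\to0$ gives $|\nabla s|\le4b$ a.e.\ on $\B_{2\rho}(x_*)$, and \eqref{Defq} gives the bound on $p-q_0$. The other bounds in \eqref{Core} follow from $E(x_*,\rho)\le b$ and $|t|\le\F p$.
\end{proof}

\section{On the multiplier norm of the slip direction}

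\begin{proposition}\label{Cacc}
Suppose that \eqref{Core} holds. If $\eta$, then $r_1$, and then the parameters are chosen small enough, then
\[
\norm{\F\xi}_{M(\B_\rho(x_*))}\le C\eta .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: qualitative regularity.} Let $\chi\in C_c^\infty(D)$. The commutator of $\chi$ and $R$ gains one derivative. So by \eqref{Loc}, the function $\chi p+\beta\F R\cdot(\xi\chi p)$ belongs to $W^{1,4}(\R^2)$. For a difference quotient $\partial^h$ we obtain
\[
\norm{\partial^h(\chi p)}_4\le C\F\norm{\partial^h(\chi p)}_4+C\F\norm{\chi p}_8\norm{\nabla\xi}_8+C(\chi).
\]
Since $|\nabla\xi|\le|\nabla s|/\varepsilon$, it follows that $p$, and then $t$ and $\nabla s$, belong to $W^{1,4}_{\rm loc}(D)$. These bounds depend on $\varepsilon$. We use them only to justify the computations below and to know that all multiplier norms in them are finite.

\emph{Step 2: rescaling.} Let $\gamma':=\gamma/(1-\gamma)>0$, and let $S$ have the symbol $|k|(I+\gamma'\omega\otimes\omega)$. By \eqref{Loc}, $Ss=t+g$ with a remainder $g$. The operator $\Lambda S$ is a differential operator, and we obtain
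\begin{equation}\label{Diff}
S\partial_is=\partial_it+\partial_ig,\qquad\Lambda t=-\Delta s-\gamma'\nabla\dv s-\Lambda g .
\end{equation}
The functions $\nabla g$, $\Lambda g=-\dv(Rg)$ and $\nabla q$ are bounded in $L^8_{\rm loc}(D)$.

As $p\ge0$, \eqref{Core} forces $q_0>0$ for small $\eta$. Move $x_*$ to the origin, divide lengths by $\rho$, divide $p,t,q,g$ by $q_0$, and divide $s,\varepsilon$ by $\rho q_0$. The $L^8(\B_2)$-norms of $\nabla g$, $\Lambda g$ and $\nabla q$ become $O(\rho^{3/4})$, and so we may assume that they are at most $\eta$. Put $\zeta:=\F\xi$ and assume $\F\le\eta$. Then
\[
|\nabla s|+|p-1|+|q-1|+|t|+|\zeta|\le C\eta\ \text{ on }\B_2,\qquad\norm{\nabla s}_{0,1}+\norm t_{0,1}\le C\eta .
\]

\emph{Step 3: the estimate.} Write $\norm\cdot_M$ for the norm of $M(\B_1)$ and put $X:=\norm{\nabla s}_M$. Let $\varphi\in C_c^\infty(\B_1)$ with $[\varphi]\le1$. By \eqref{Defq},
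\begin{equation}\label{Mp}
\norm{p-1}_M\le C(X+\eta).
\end{equation}
By Lemma \ref{Mult}(iv), the second identity in \eqref{Diff} and Lemma \ref{Mult}(ii),
\[
[\varphi t]^2\le\skalp{\Lambda t,\varphi^2t}+C\eta^2\le CX[\varphi t]+C\eta^2 .
\]
Thus $\norm t_M\le C(X+\eta)$. Since $\zeta=-t-(p-1)\zeta$, Lemma \ref{Mult}(i) gives $\norm\zeta_M\le C(X+\eta)+C\eta\norm\zeta_M$. For small $\eta$ we conclude, using the same lemma once more, that
\begin{equation}\label{Mz}
\norm\zeta_M\le C(X+\eta),\qquad\norm{\zeta\cdot\partial_is}_M\le C\eta(X+\eta).
\end{equation}

The map $s\mapsto s/|s|_\varepsilon$ is monotone, so $\partial_i\zeta\cdot\partial_is\ge0$. As $t=-p\zeta$ and $p\ge0$, it follows that
\[
\partial_it\cdot\partial_is\le-(\partial_ip)\,\zeta\cdot\partial_is.
\]
We now use $S\ge\Lambda$, Lemma \ref{Mult}(iv), the first identity in \eqref{Diff}, and then Lemma \ref{Mult}(ii) with \eqref{Mp} and \eqref{Mz}:
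\begin{align*}
[\varphi\partial_is]^2&\le\skalp{S\partial_is,\varphi^2\partial_is}+C\eta^2\\
&\le-\int\partial_i(p-1)\,\varphi\,(\varphi\,\zeta\cdot\partial_is)+C\eta^2\le C\eta(X+\eta)^2+C\eta^2 .
\end{align*}
Hence $X^2\le C\eta(X+\eta)^2+C\eta^2$. Since $X$ is finite, $X\le C\eta$ for small $\eta$. Now \eqref{Mz} completes the proof.
\end{proof}

By (N1), the zeros of $s^0$ in $\Gamma_c$ are isolated and hence finite in number. Fix an open set $O'$ with $\Gamma_c\subset O'\Subset O$ whose closure contains no other zeros.

\begin{proposition}\label{Global}
For every $\delta>0$ and for small parameters (depending on $\delta$), one has $\norm{\F\xi}_{M(O')}\le\delta$ for all sufficiently small $\varepsilon$.
\end{proposition}
\begin{proof}
We use $|\nabla\xi|\le|\nabla s|/|s|_\varepsilon$ throughout.

Consider first a zero $x_0$ with $p^0(x_0)>0$. By Proposition \ref{Struct}(i), for $\rho\le r\le r_1$ the function $\xi(x_*+r\,\cdot)$ is bounded by $C_\eta$ in $W^{1,8}(\{1/16<|y|<2\})$. If $\rho=\varepsilon/\theta$, then $\xi(x_*+\rho\,\cdot)$ is likewise bounded in $W^{1,8}(\B_2)$, because $|s|_\varepsilon\ge\theta\rho$. Otherwise Proposition \ref{Cacc} applies. In both cases Lemma \ref{Mult}(iii) gives
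\begin{equation}\label{Near}
\norm{\F\xi}_{M(\B_{r_1/4}(x_*))}\le C\eta+C_\eta\F .
\end{equation}

By (N2), every other zero $x_0$ satisfies $z^0(x_0)>0$. Near such a point $p=t=0$ by \eqref{Conv}. So $s$ is bounded there in $W^{2,8}$ and tends to $s^0$ in $C^1$. Consequently $s$ has a zero $x_*$ with $|s(x)|\ge c|x-x_*|$ nearby, and $|\nabla\xi|\le C/\max\{|x-x_*|,\varepsilon\}$. Lemma \ref{Mult}(iii) with $\rho=\varepsilon$ gives \eqref{Near} again.

Take cutoff functions supported in the discs $\B_{r_1/4}(x_*)$ and equal to $1$ on $\B_{r_1/8}(x_*)$. By scaling, their multiplier norms do not depend on $r_1$. Near $\overline{O'}$ and outside the discs $\B_{r_1/16}(x_*)$ we have $|s|\ge c(r_1)$ by \eqref{Conv}, so $\xi$ is bounded there in $W^{1,8}$. Altogether,
\[
\norm{\F\xi}_{M(O')}\le C\eta+C(\eta,r_1)\F .
\]
It remains to choose $\eta$, then $r_1$, and then the parameters.
\end{proof}

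\section{Uniqueness and genericity}

\begin{proof}[Proof of Theorem \ref{Main}]
\emph{Existence.} Fix $\delta>0$ and parameters as in Proposition \ref{Global}, and let $\varepsilon\to0$. Along a subsequence, the displacements converge weakly in $V$, the pressures weakly in $L^8$, and $s,z$ locally uniformly. The functions $\xi$ are bounded in $L^\infty$ and in $H^{1/2}_{\rm loc}(O')$, so we may assume that they converge strongly in $L^2_{\rm loc}(O')$. The limits satisfy \eqref{Comp} and
\begin{gather}
a(u,v)=l_f(v)+\skalp{p,v_n}-\F\skalp{p,\xi\cdot v_t}\quad\forall v\in V,\label{Lim}\\
|\xi|\le1\ \text{ and }\ \xi\cdot u_t=|u_t|\ \text{ on }O',\qquad\norm{\F\xi}_{M(O')}\le\delta .\label{LimXi}
\end{gather}
In particular, $(u,p)$ solves the Coulomb problem. The lower bounds on $|s|$ in Proposition \ref{Struct} and in the proof of Proposition \ref{Global} pass to the limit and give (iv).

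\emph{Statements (i)--(iii).} Here we follow Renard's argument \cite{Re}. Let $(u',p')$ solve the Tresca problem with load $l'$ and slip bound $\F\tilde p$, and put $e:=u'-u$. Insert $v=u$ in \eqref{VI} for $u'$ and subtract \eqref{Lim} with $v=e$. By \eqref{LimXi} we have $|u_t|-|u'_t|\le-\xi\cdot e_t$ on $O'$, and by \eqref{Comp} we have $\skalp{p'-p,e_n}\le0$. Therefore
\[
a(e,e)\le-\skalp{\tilde p-p,\F\xi\cdot e_t}+(l'-l_f)(e)\le\big(C\delta\norm{\tilde p-p}_{H^{-1/2}}+\norm{l'-l_f}_{V^*}\big)\norm e_V .
\]
For every $v\in V$ with $v_t=0$ near $\Gamma_c$, testing \eqref{VI} with $u'\pm v$ and using \eqref{Lim} gives
\[
\skalp{p'-p,v_n}=a(e,v)-(l'-l_f)(v).
\]
By coercivity and the trace theorem,
\[
\norm{u'-u}_V+\norm{p'-p}_{H^{-1/2}}\le C_2\big(\delta\norm{\tilde p-p}_{H^{-1/2}}+\norm{l'-l_f}_{V^*}\big),
\]
where $C_2$ does not depend on $\delta$ or the parameters. Take $\delta:=\kappa/C_2$. The choice $l'=l_f$, $\tilde p=p^{(k)}$ gives (iii). The choice $\tilde p=p'$ gives (ii), and (ii) with $l'=l_f$ gives (i).

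\emph{Openness.} Admissibility is an open condition by Lemma \ref{Sig}. Let $f^0$ be nondegenerate, let $\F=0$ and let $f\to f^0$. By \eqref{Conv}, the zeros of $s$ in $\Gamma_c$ approach those of $s^0$. Near a zero with $z^0>0$ we have $z>0$ and $s\to s^0$ in $C^1$. Near a zero with $p^0>0$, the functions $p$ and $\nabla s$ are remainders by \eqref{Loc} with $t=0$, so they converge uniformly. Hence (N1)--(N3) persist.

\emph{Density.} Let $f^0$ be admissible. Every $\psi\in C_c^\infty(\Gamma)^3$ is the trace of a smooth field $v$ which vanishes near $\partial\Omega\setminus\Gamma$ and has zero traction on $\Gamma$, since the traction condition can be solved for the normal derivative of $v$. For $\psi$ supported in a fixed compact set, $v$ can be chosen to depend linearly and continuously on $\psi$. The functional $a(v,\cdot)$ is then a smooth volume force. If $\psi_n\ge0$ and $\psi_n=0$ on $\supp p^0$, adding this force to $f^0$ changes the frictionless solution to $(u^0+v,p^0)$. It therefore suffices to achieve (N1)--(N3) by arbitrarily small changes $\psi$ of this kind.

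First subtract from $s^0$, near $\Gamma_c$, a small regular value of $s^0$. Such values exist by Sard's theorem for $C^1$ maps of the plane. Now (N1) holds and there are finitely many zeros in $\Gamma_c$. Treat each zero $x_0$ with a cutoff function $\chi\ge0$ which equals $1$ near $x_0$ and has small support.

If $x_0\notin\supp p^0$, add a small positive multiple of $\chi$ to $u^0_n$. This gives (N2), and (N3) is void. If $x_0\in\supp p^0$, choose $x'$ close to $x_0$ with $p^0(x')>0$ and subtract $s^0(x')\chi$ from $s^0$. By the inverse function theorem this moves the zero to $x'$, preserves (N1) and creates no further zeros. Finally, adding a small multiple of $(x-x')\chi$ to $s^0$ changes the divergence at $x'$ and gives (N3).
\end{proof}

\section{Conclusion}

For a homogeneous isotropic body with a smooth contact patch, and for generic loads whose frictionless contact stays away from the rim, the three-dimensional problem \eqref{GE} has a unique and stable solution when friction is small. Whether a given load is covered is decided by one convex problem, the frictionless one. The solution is the limit of a linearly convergent sequence of Tresca problems. Since this holds at the continuous level, no mesh parameter enters the friction bound or the rate.

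The bound $\F_0$ depends on the load, and we have not made it explicit. We make no claim for degenerate loads, for anisotropic materials, or for contact reaching an edge of the body. We also have not proved uniqueness or SCD regularity for the finite element models of \cite{GMOV} under a mesh-independent bound on $\F$. A discrete counterpart of Proposition \ref{Global} would be the natural route to such a result.

\end{document}
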